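# Scalarizations for Set-Valued Minty Variational Inequalities with Nonconvex Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a Banach space ordered by a closed convex cone $C$, and let $\Xi$ be a nonempty family of positively homogeneous real functions on $Y$. We associate with $\Xi$ a Minty variational inequality, posed at the points of the graph of a set-valued function and involving bounded difference quotients. We determine exactly the families $\Xi$ for which, for every radially closed set-valued function, solving this inequality is equivalent to increasing along rays in the set order. The criterion is a fragmentation property of the polar cone of $C$ relative to $\Xi$. The values need not be convex, compact or bounded, and $C$ need not be pointed or have interior points. In particular, the positive linear functionals suffice if and only if the positive part of the dual ball is norm-fragmented. For weakly compact values in locally convex spaces, under a radial semicontinuity hypothesis, we also remove the convexity assumption from a theorem of Crespi, Ginchev and Rocca.

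*2020 Mathematics Subject Classification:* 49J40, 49J53, 90C29, 46B22.

*Keywords:* Minty variational inequalities, set-valued optimization, increasing-along-rays property, scalarization, fragmentability.

## 1. Introduction

A point solves the Minty variational inequality (for short, VI) of a radially lower semicontinuous real function exactly when the function increases along the rays issuing from that point [3]. Crespi, Ginchev and Rocca [4] carried this principle to a set-valued function $F$ by means of a family $\Xi$ of scalarizing functions. Their main theorem identifies the solutions of a system of scalar VI with the points from which certain scalar marginal functions increase. To conclude that $F$ itself increases, they take for $\Xi$ the polar cone and assume that the values of $F$ are convex and weakly compact.

Convexity remains present in the later work. Crespi, Hamel and Schrage [5] dispense with compactness, but work in a lattice of closed convex sets. Crespi and Schrage [7] treat convex set-valued functions. Crespi, Rocca and Schrage [6] characterize weak minimizers under generalized convexity of the linear scalarizations.

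Here we ask which families $\Xi$ detect the growth of $F$ when its values are not convex. Linear marginal functions see only convex hulls, so we pose the VI at the points of the graph. For a Banach image space, radially closed set-valued functions and positively homogeneous scalarizing functions, Theorem 3.1 gives a necessary and sufficient condition on $\Xi$. Its one-dimensional case yields the main theorem of [4].

Some special cases of the sufficiency belong to known theory. When $\Xi$ consists of the distance to the negative cone, it is an invariance statement of Nagumo type, accessible by the method of Brézis and Browder [2]. For linear functionals in finite dimensions it is close to the convexified tangency condition of [12], and in Asplund spaces it can be approached by Fabian's fuzzy calculus [10]. We know of no earlier criterion covering arbitrary Banach spaces, cones and positively homogeneous families. Since no smooth norm is available in this generality, the proof rests on a variational principle adapted to $\Xi$ (Proposition 3.1).

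Sec. 2 recalls the results of [4] and introduces the VI. Sec. 3 contains the main theorem. Secs. 4 and 5 apply it to $a$-minimizers and $w$-minimizers.

## 2. Notation and Setting

Throughout, $X$ is a real linear space and $K\subset X$ is star-shaped at $x^0\in K$, that is, $[x^0,x]\subset K$ for all $x\in K$. Unless stated otherwise, $Y$ is a real Banach space, and $B$, $B^*$ are the closed unit balls of $Y$, $Y^*$. We fix a closed convex cone $C\subset Y$ and put
$$C'=\{\eta\in Y^*\mid \langle\eta,c\rangle\ge0\ \text{for all } c\in C\},\qquad D=C'\cap B^*.$$
The support function of $A\subset Y^*$ is $\sigma_A(z)=\sup_{\eta\in A}\langle\eta,z\rangle$. A *slice* of a nonempty bounded set $A$ is a set $\{\eta\in A\mid\langle\eta,u\rangle>\sigma_A(u)-\gamma\}$ with $u\in Y$ and $\gamma>0$.

A set-valued function (for short, svf) $F:K\rightsquigarrow Y$ has nonempty values. We say that $F$ *increases along rays*, and write $F\in\mathrm{IAR}^+(K,x^0)$, if
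$$F(x)\subset F(x')+C\quad\text{for all } x\in K,\ x'\in[x^0,x].$$
In this case $x^0$ is a *set $a$-minimizer*, which means that $F(K)\subset F(x^0)+C$. A pair $(x^0,y^0)$ with $y^0\in F(x^0)$ is a *point $a$-minimizer* if $F(K)\subset y^0+C$. It is a *point $w$-minimizer* if $F(K)\cap(y^0-\operatorname{int}C)=\emptyset$.

To a family $\Xi$ of real functions on $Y$, the paper [4] attaches the marginal functions
$$\phi_\xi(x)=\sup_{y^0\in F(x^0)}\ \inf_{y\in F(x)}\xi(y-y^0)$$
and the system
$$\phi_\xi'(x,x^0-x)\le0,\qquad x\in K,\ \xi\in\Xi,\tag{1}$$
where the prime denotes the lower Dini derivative. It also studies the VI
$$F'(x,y;x^0-x)\cap(-C)\ne\emptyset,\qquad x\in K,\ y\in F(x),\tag{2}$$
where $F'(x,y;u)=\operatorname{Limsup}_{t\to0^+}(F(x+tu)-y)/t$ in the sense of Painlevé–Kuratowski. Below, *radially l.s.c.* means lower semicontinuous on each segment $[x^0,x]$, $x\in K$.

**Theorem 2.1** ([4, Theorem 3.2]). *Let $K$ be convex and let all $\phi_\xi$ be finite and radially l.s.c. Then $x^0$ solves (1) if and only if each $\phi_\xi$ is nondecreasing along the rays from $x^0$. A solution therefore minimizes each $\phi_\xi$.*

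**Theorem 2.2** ([4, Theorem 2.2 and Corollary 4.1]). *Let $K$ be convex and $Y$ locally convex. Let $F$ have convex weakly compact values, and let $x\mapsto\min\langle\xi,F(x)\rangle$ be radially l.s.c. for each $\xi\in C'$. Then $x^0$ solves (1) with $\Xi=C'$ if and only if $F\in\mathrm{IAR}^+(K,x^0)$. Both properties hold if $x^0$ solves (2).*

Without convexity this equivalence fails already in the plane.

*Example 2.1.* Let $K=[0,1]$, $x^0=0$, $C=\mathbb R^2_+$ and $F(x)=\{(0,4),(4,0),(3-x,3-x)\}$. All $\phi_\xi$ with $\xi\in C'$ vanish identically, so $x^0$ solves (1). However, $(2,2)\in F(1)$ does not belong to $F(0)+C$.

We therefore scalarize the difference quotients at each point of the graph. From now on, $\Xi$ is a nonempty family of positively homogeneous functions $\xi:Y\to\mathbb R$. They need not be convex, monotone or continuous. For $L>0$ put
$$F'_{\xi,L}(x,y;u)=\liminf_{t\to0^+}\ \inf\{\xi(z)\mid \|z\|\le L,\ y+tz\in F(x+tu)+C\},$$
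with $\inf\emptyset=+\infty$. Consider the following condition on a pair $(x,y)$:
$$\text{there is } L>0 \text{ such that }\ F'_{\xi,L}(x,y;x^0-x)\le0\ \text{ for all }\xi\in\Xi.\tag{3}$$
We call $x^0$ a *solution of the VI (3)* if this holds for all $x\in K$ and $y\in F(x)$. The bound $L$ may depend on $(x,y)$ in an arbitrary way.

We say that $F$ is *radially closed*, and write $F\in\mathrm{RC}(K,x^0)$, if the following holds for each $x\in K$. Whenever $s_n\to s$ is a nonincreasing sequence in $[0,1]$ and $y_n\to y$,
$$y_n\in F(x^0+s_n(x-x^0))+C\ \text{ for all } n\quad\Longrightarrow\quad y\in F(x^0+s(x-x^0))+C.$$

*Remark 2.1.* Constant sequences $s_n$ show that radial closedness makes each $F(x)+C$ closed. Conversely, if these sets are closed and $F\in\mathrm{IAR}^+(K,x^0)$, then $F\in\mathrm{RC}(K,x^0)$. So, among svf with closed $F(x)+C$, this one-sided hypothesis is necessary for increase along rays.

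*Remark 2.2.* Let $Y=\mathbb R$, $C=\mathbb R_+$, $\Xi=\{\mathrm{id}\}$ and $F(x)=\{f(x)\}$. Then (3) reads $f'(x,x^0-x)\le0$, and $F$ is radially closed when $f$ is radially l.s.c. Thus Theorem 3.1 below, applied to each $f=\phi_\xi$, gives Theorem 2.1.

## 3. The Approach Through Fragmentation

Write $\xi^+=\max\{\xi,0\}$. For $\lambda>0$ and $\varepsilon\ge0$ define the weak\* closed convex set
$$N(\xi,\lambda,\varepsilon)=\{\eta\in Y^*\mid\langle\eta,z\rangle\le\lambda\xi^+(z)+\varepsilon\|z\|\ \text{ for all } z\in Y\}.$$
We say that $\Xi$ *fragments* $C'$ if, for every nonempty $A\subset D$ and every $\varepsilon>0$, there are a weak\* open set $W$, a function $\xi\in\Xi$ and $\lambda>0$ with
$$\emptyset\ne A\cap W\subset N(\xi,\lambda,\varepsilon).$$

The definition is modelled on the fragmentability of Jayne and Rogers [13]. A subset of $Y^*$ is *norm-fragmented* if each of its nonempty subsets has nonempty relatively weak\* open parts of arbitrarily small norm diameter.

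**Theorem 3.1.** *Let $Y$ be a Banach space, $C\subset Y$ a closed convex cone, and $\Xi$ a nonempty family of positively homogeneous real functions on $Y$. The following are equivalent.*

(a) *$\Xi$ fragments $C'$.*

(b) *For all $X$, $K$, $x^0$ and all $F\in\mathrm{RC}(K,x^0)$, the point $x^0$ solves (3) if and only if $F\in\mathrm{IAR}^+(K,x^0)$.*

(c) *Whenever $F:[0,1]\rightsquigarrow Y$ has closed values $F(x)=F(x)+C$, is Lipschitz for the Hausdorff distance, and $x^0=0$ solves (3), the point $x^0$ is a set $a$-minimizer.*

We first pass from open sets to slices, by Namioka's extreme point argument [15, 16].

**Lemma 3.1.** *Let $\mathcal N$ be a family of weak\* closed convex subsets of $Y^*$. Suppose that every nonempty subset of $D$ has a nonempty relatively weak\* open part contained in a member of $\mathcal N$. Then, for each $\varepsilon>0$, every nonempty weak\* compact convex $P\subset D$ has a slice contained in $N+\varepsilon B^*$ for some $N\in\mathcal N$.*

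*Proof.* Choose a weak\* open $W$ and $N\in\mathcal N$ with $\emptyset\neq W\cap\operatorname{ext}P\subset N$. If $P\subset W$, then $P\subset N$ by the Krein–Milman theorem, and we are done.

Otherwise let $P_1=P\cap N$ and let $P_2$ be the weak\* closed convex hull of $P\setminus W$. The Krein–Milman theorem gives $P=\operatorname{conv}(P_1\cup P_2)$. By Milman's converse, no point of $W\cap\operatorname{ext}P$ lies in $P_2$. Hence $g=\sigma_P(u)-\sigma_{P_2}(u)>0$ for some $u\in Y$.

Let $\eta=(1-\theta)\eta_1+\theta\eta_2$ with $\eta_i\in P_i$ and $\theta\in[0,1]$. Then $\langle\eta,u\rangle\le\sigma_P(u)-\theta g$. So $\langle\eta,u\rangle>\sigma_P(u)-g\varepsilon/2$ forces $\theta<\varepsilon/2$, and then $\|\eta-\eta_1\|<\varepsilon$. ■

The next proposition is the central step. Its proof draws on separable reduction [8, 11], on squared distances to the sets of a transfinite slicing, as used in renorming theory [14], and on successive perturbations in the manner of Ekeland [9] and Borwein and Preiss [1]. The families $\mathcal S_k$ below need not be stable under sums, so smooth perturbations cannot simply be added. Instead we regularize the whole perturbation again at every step.

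**Proposition 3.1.** *Let $G\subset[0,1]\times Y$ satisfy $G+(\{0\}\times C)\subset G$, and let $G$ contain the limit of each of its convergent sequences with nondecreasing first coordinates. For each $k\ge1$ let $\mathcal S_k$ be a family of nonempty subsets of $D$ which contains a slice of every nonempty weak\* compact convex subset of $D$.*

*Given $(0,\bar y)\in G$ and $\delta>0$, there exist $(t,y)\in G$ with $\|y-\bar y\|\le3\delta$, sets $S_k\in\mathcal S_k$ and numbers $r_k>0$ such that*
$$\delta(t'-t)\le\sigma_{S_k}(y'-y)+2^{-k}\|y'-y\|\tag{4}$$
*whenever $(t',y')\in G$, $t'>t$ and $\|y'-y\|<r_k$. Moreover,*
$$\sigma_{S_k}(z)+\sigma_{S_l}(-z)\ge-2^{-k}-2^{-l}\quad\text{for all } z\in B,\ k,l\ge1.\tag{5}$$

*Proof. Step 1: a separable subspace.* For each $k$ put $D^k_0=D$. As long as $D^k_\alpha\ne\emptyset$, choose a slice $S^k_\alpha\in\mathcal S_k$ of $D^k_\alpha$ and put $D^k_{\alpha+1}=D^k_\alpha\setminus S^k_\alpha$. At limit ordinals take intersections. These sets are convex, weak\* compact and eventually empty. By compactness, for each weak\* closed $H$ meeting $D$ there is a largest ordinal $\alpha=\alpha_k(H)$ with $H\cap D^k_\alpha\ne\emptyset$.

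For a countable $M\subset Y$, let $I_k(M)$ be the set of ordinals $\alpha_k(H)$, where $H=\{\eta\mid\langle\eta,v\rangle\ge r\}$ meets $D$, $v\in M$ and $r\in\mathbb Q$. Put
$$\mathcal T(M)=\{S^k_\alpha\mid k\ge1,\ \alpha\in I_k(M)\}.$$
This family is countable, and $M\mapsto\mathcal T(M)$ commutes with unions.

We claim that there is a countable $\mathbb Q$-linear subspace $M\ni\bar y$ with the following properties, where $Z=\operatorname{cl}M$, $C_Z=C\cap Z$, $G_Z=G\cap([0,1]\times Z)$ and $\mathcal T=\mathcal T(M)$.

(i) $\operatorname{dist}(v,-C_Z)=\operatorname{dist}(v,-C)$ for all $v\in Z$.

(ii) For $v\in Z$ and $S\in\mathcal T$, the image of $G_Z$ under the map $(t',y')\mapsto(t',\|y'-v\|,\sigma_S(y'-v))$ is dense in the image of $G$.

(iii) For $S,S'\in\mathcal T$, the function $z\mapsto\sigma_S(z)+\sigma_{S'}(-z)$ has the same infimum on $B\cap Z$ as on $B$.

Indeed, for fixed $v,S,S'$ each requirement is met once $Z$ contains a suitable countable set. For (ii) this holds because subsets of $\mathbb R^3$ are separable. Starting from $M_0=\mathbb Q\bar y$, let $M_{n+1}$ be the $\mathbb Q$-linear span of $M_n$ and of these countable sets for all $v\in M_n$ and $S,S'\in\mathcal T(M_n)$. Take $M=\bigcup_n M_n$. Properties (i) and (ii) pass from $v\in M$ to $v\in Z$, because the functions involved are 1-Lipschitz in $v$.

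We need two further facts. Here $|_Z$ denotes restriction to $Z$.

(iv) If $\zeta\in Z^*$, $\|\zeta\|\le1$ and $\zeta\ge0$ on $C_Z$, then $\zeta\in D|_Z$.

By (i), such a $\zeta$ is dominated on $Z$ by the sublinear function $\operatorname{dist}(\cdot,-C)$. A Hahn–Banach extension dominated by this function lies in $D$.

(v) For each $\zeta\in D|_Z$ and each $k$ there is $\alpha\in I_k(M)$ with $\zeta\in D^k_\alpha|_Z$ and $\zeta\notin D^k_{\alpha+1}|_Z$.

Take $\alpha=\alpha_k(\{\eta\mid\eta|_Z=\zeta\})$. Weak\* separation in $Z^*$ and the density of $M$ give $v\in M$ and $r\in\mathbb Q$ such that $r<\langle\zeta,v\rangle$ and $\langle\eta,v\rangle<r$ for all $\eta\in D^k_{\alpha+1}$. Then $\alpha=\alpha_k(\{\eta\mid\langle\eta,v\rangle\ge r\})\in I_k(M)$.

*Step 2: regularization.* For $0\le\Lambda\le1$ let $\mathcal V_\Lambda$ consist of the convex, $\Lambda$-Lipschitz functions $U:Z\to\mathbb R$ which are bounded below and satisfy $U(v+c)\ge U(v)$ for $v\in Z$, $c\in C_Z$.

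Fix $U\in\mathcal V_\Lambda$, $k\ge1$ and $\theta>0$. We construct $V\in\mathcal V_\Lambda$ with $U-\theta\le V\le U$ such that every $v\in Z$ admits $S\in\mathcal T\cap\mathcal S_k$ with
$$V(v+z)-V(v)\le\sigma_S(z)+o(\|z\|)\quad\text{as } z\to0 \text{ in } Z.\tag{6}$$

Let $Q=\{\zeta\in Z^*\mid\|\zeta\|\le\Lambda,\ \zeta\ge0\text{ on }C_Z\}$. This convex weak\* compact set lies in $D|_Z$ by (iv), and it contains all subgradients of $U$. Hence $U(v)=\max_{\zeta\in Q}(\langle\zeta,v\rangle-U^*(\zeta))$, where $U^*$ is the Fenchel conjugate.

Let $g_1,g_2,\dots$ list, with repetitions allowed, the functions $\frac12\operatorname{dist}(\cdot,D^k_\beta|_Z)$, where $\beta\in\{\alpha,\alpha+1\}$, $\alpha\in I_k(M)$ and $D^k_\beta\ne\emptyset$. They are convex and weak\* l.s.c., and they map $Q$ into $[0,1]$. Put
$$V(v)=\max_{\zeta\in Q}\psi_v(\zeta),\qquad \psi_v(\zeta)=\langle\zeta,v\rangle-U^*(\zeta)-\theta\sum_{j\ge1}2^{-j}g_j(\zeta)^2.$$
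The maximum is attained by weak\* upper semicontinuity. Clearly $U-\theta\le V\le U$ and $V\in\mathcal V_\Lambda$.

Fix $v$ and a maximizer $\zeta$ of $\psi_v$. Take $\alpha$ from (v) and put $S=S^k_\alpha$. Let $z_n\to0$ and let $\zeta_n$ maximize $\psi_{v+z_n}$. Then $\psi_v(\zeta_n)=V(v+z_n)-\langle\zeta_n,z_n\rangle\to V(v)$. Convexity of $U^*$ and of the nonnegative functions $g_j$ gives
$$V(v)\ge\psi_v\Big(\frac{\zeta+\zeta_n}2\Big)\ge\frac{V(v)+\psi_v(\zeta_n)}2+\frac\theta4\sum_{j\ge1}2^{-j}\big(g_j(\zeta)-g_j(\zeta_n)\big)^2.$$
Thus $g_j(\zeta_n)\to g_j(\zeta)$ for every $j$.

It follows that there are $\eta_n\in D^k_\alpha$ with $\|\eta_n|_Z-\zeta_n\|\to0$. Also, either $D^k_{\alpha+1}$ is empty or $\operatorname{dist}(\zeta_n,D^k_{\alpha+1}|_Z)$ has a positive limit. In both cases $\eta_n\in S$ for large $n$, and then
$$V(v+z_n)-V(v)\le\langle\zeta_n,z_n\rangle\le\sigma_S(z_n)+\|\eta_n|_Z-\zeta_n\|\,\|z_n\|.$$
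This proves (6).

*Step 3: attaining a minimum.* Call $(s,v)\in G_Z$ *$\gamma$-minimal* for $V$ if
$$V(v)-\delta s\le V(y')-\delta t'+\gamma\quad\text{for all }(t',y')\in G_Z\text{ with }t'\ge s.$$
Let $(s,v)$ be $\gamma$-minimal for $V\in\mathcal V_\Lambda$, and let $0<\varepsilon\le1-\Lambda$. We find $U\in\mathcal V_{\Lambda+\varepsilon}$ and a point $(s',v')$ which is $0$-minimal for $U$, with
$$s'\ge s,\qquad\|v'-v\|\le\gamma/\varepsilon,\qquad V\le U\le V+\varepsilon\|\cdot-v'\|.\tag{7}$$

For $p=(t_p,y_p)\in G_Z$ put $f(p)=V(y_p)-\delta t_p$ and
$$R(p)=\{q\in G_Z\mid t_q\ge t_p,\ f(q)+\varepsilon\|y_q-y_p\|\le f(p)\}.$$
Then $p\in R(p)$, and $q\in R(p)$ implies $R(q)\subset R(p)$. Starting from $p_0=(s,v)$, choose $p_{n+1}\in R(p_n)$ with $f(p_{n+1})\le\inf_{R(p_n)}f+2^{-n}$.

The first coordinates are nondecreasing, and the second ones form a Cauchy sequence because $f$ is bounded below. The limit $p=(s',v')$ belongs to $G_Z$ and to every $R(p_n)$. In particular $\varepsilon\|v'-v\|\le f(p_0)-f(p)\le\gamma$. Each $q\in R(p)$ satisfies $f(p)\le f(p_{n+1})\le f(q)+2^{-n}$ for all $n$, hence $f(q)\ge f(p)$. Consequently
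$$f(p)\le f(q)+\varepsilon\|y_q-v'\|\quad\text{for all } q\in G_Z\text{ with } t_q\ge s'.$$

Now put
$$U(w)=\inf_{c\in C_Z}\big(V(w+c)+\varepsilon\|w+c-v'\|\big).$$
This function belongs to $\mathcal V_{\Lambda+\varepsilon}$ and satisfies (7), so $U(v')=V(v')$. Since $G_Z$ is stable under addition of $\{0\}\times C_Z$, the preceding inequality shows that $p$ is $0$-minimal for $U$.

*Step 4: iteration.* The point $(0,\bar y)$ is $\delta$-minimal for the zero function. Step 3 with $\varepsilon=1/2$ gives $U_0\in\mathcal V_{1/2}$ and a $0$-minimal point $(t_0,y_0)$ for $U_0$ with $\|y_0-\bar y\|\le2\delta$.

For $k\ge1$ put
$$\varepsilon_k=2^{-k-3},\qquad\theta_k=2^{-k}\varepsilon_k\min\{\delta,\varepsilon_1r_1,\dots,\varepsilon_{k-1}r_{k-1}\},$$
where $r_1,\dots,r_{k-1}$ are already chosen. Apply Step 2 to $U_{k-1}$, $k$, $\theta_k$ and call the result $V_k$. Then $(t_{k-1},y_{k-1})$ is $\theta_k$-minimal for $V_k$. Step 3 with $\varepsilon_k$ gives $U_k$ and $(t_k,y_k)$. All Lipschitz constants stay below $1$.

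By (6) at $v=y_k$ and by (7), there are $S_k\in\mathcal T\cap\mathcal S_k$ and $r_k>0$ with
$$U_k(y_k+z)-U_k(y_k)\le\sigma_{S_k}(z)+2\varepsilon_k\|z\|\quad\text{for } z\in Z,\ \|z\|\le r_k.\tag{8}$$
This completes the induction.

We have $t_k\ge t_{k-1}$ and $\|y_k-y_{k-1}\|\le\theta_k/\varepsilon_k$. Hence $(t_k,y_k)$ converges to some $(t,y)\in G_Z$, and
$$\|y-\bar y\|\le3\delta,\qquad\|y_j-y_k\|\le\varepsilon_kr_k,\qquad\|y-y_k\|\le\varepsilon_kr_k\qquad(j>k\ge1).$$
Since $-\theta_j\le U_j-U_{j-1}\le\varepsilon_j\|\cdot-y_j\|$, the $U_j$ converge pointwise to a convex 1-Lipschitz function $U$. Passing to the limit shows that $(t,y)$ is $0$-minimal for $U$.

Let $z\in Z$ with $\|z\|=r_k$. From $\sum_{j>k}\varepsilon_j=\varepsilon_k$ and $\sum_{j>k}\theta_j\le\varepsilon_kr_k$ we get
$$U(y_k+z)\le U_k(y_k+z)+2\varepsilon_kr_k,\qquad U(y_k)\ge U_k(y_k)-\varepsilon_kr_k.$$
With (8) and the Lipschitz property of $U$, this yields $U(y+z)-U(y)\le\sigma_{S_k}(z)+7\varepsilon_kr_k$. By convexity of $U$,
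$$U(y+z)-U(y)\le\sigma_{S_k}(z)+2^{-k}\|z\|\quad\text{for } z\in Z,\ \|z\|\le r_k.\tag{9}$$

Minimality of $(t,y)$ now gives (4) for $(t',y')\in G_Z$. A violation of (4) is described by strict inequalities in the triple $(t',\|y'-y\|,\sigma_{S_k}(y'-y))$. So (ii) extends (4) to $G$.

Finally, $U(y+z)+U(y-z)\ge2U(y)$. By (9) and homogeneity this gives (5) on $B\cap Z$, and (iii) extends (5) to $B$. ■

We state the sufficiency in a local form, which will also serve in Sec. 5.

**Proposition 3.2.** *Let $\Xi$ fragment $C'$ and let $F\in\mathrm{RC}(K,x^0)$. Let $\Omega\subset Y$ be open with $\Omega-C\subset\Omega$. Suppose that (3) holds for all $x\in K$ and $y\in F(x)\cap\Omega$. Then $F(x)\cap\Omega\subset F(x')+C$ for all $x\in K$ and $x'\in[x^0,x]$.*

*Proof.* Suppose that $\bar y\in F(x)\cap\Omega$ and $\bar y\notin F(x')+C$. Then $x'=x^0+s(x-x^0)$ with $0\le s<1$. Choose $\delta>0$ so that $\bar y+3\delta B$ lies in $\Omega$ and misses the closed set $F(x')+C$. Put
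$$x_t=x+t(x'-x),\qquad G=\{(t,y)\in[0,1]\times Y\mid y\in F(x_t)+C\}.$$
Let $\mathcal S_k$ consist of the nonempty subsets of $D$ contained in some $N(\xi,\lambda,2^{-k})$ with $\xi\in\Xi$.

The set $G$ satisfies the hypotheses of Proposition 3.1 by radial closedness. The families $\mathcal S_k$ satisfy them by Lemma 3.1, because $N(\xi,\lambda,\varepsilon)+\varepsilon B^*\subset N(\xi,\lambda,2\varepsilon)$. We obtain $(t,y)$ and sets $S_k\subset N(\xi_k,\lambda_k,2^{-k})$.

By the choice of $\delta$, we have $t<1$ and $y\in\Omega$. Write $y=w+c$ with $w\in F(x_t)$ and $c\in C$. Then $w\in\Omega$. Also $x^0-x_t=a(x'-x)$, where $a=(1-s)^{-1}-t>0$.

Fix $k$ and $L$, and let $h>0$ satisfy $t+ah\le1$ and $hL<r_k$. If $\|z\|\le L$ and $w+hz\in F(x_t+h(x^0-x_t))+C$, then $(t+ah,y+hz)\in G$. So (4) gives
$$a\delta\le\sigma_{S_k}(z)+2^{-k}L.\tag{10}$$
In particular $a\delta\le\lambda_k\xi_k^+(z)+2^{1-k}L$.

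Take the number $L$ supplied by (3) at $(x_t,w)$, and then $k$ with $2^{1-k}L<a\delta/2$. We get $F'_{\xi_k,L}(x_t,w;x^0-x_t)\ge a\delta/(2\lambda_k)>0$, a contradiction. ■

*Proof of Theorem 3.1.* (a)⇒(b). If $F\in\mathrm{IAR}^+(K,x^0)$, then $z=0$ is admissible in the definition of $F'_{\xi,L}(x,y;x^0-x)$. Since $\xi(0)=0$, condition (3) holds. The converse is Proposition 3.2 with $\Omega=Y$.

(b)⇒(c). The svf in (c) have closed graph, so they are radially closed.

(c)⇒(a). We adapt the classical use of support functions of nondentable sets (see [16, 17]). Suppose that fragmentation fails for a nonempty $A\subset D$ and some $\varepsilon>0$. Put $L=2/\varepsilon$.

Let $y\in Y$, $h>0$, $\xi\in\Xi$ and $\lambda>0$. The slice $\{\eta\in A\mid\langle\eta,y\rangle>\sigma_A(y)-h\}$ is not contained in $N(\xi,\lambda,\varepsilon)$. By homogeneity there are $\eta$ in this slice and $z$ with $\|z\|=L$ such that $\langle\eta,z\rangle>\lambda\xi^+(z)+2$. Since $\|\eta\|\le1$, it follows that
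$$\|z\|=L,\qquad\xi(z)\le L/\lambda,\qquad\sigma_A(y+hz)\ge\sigma_A(y)+h.\tag{11}$$

Define
$$F(x)=\{y\in Y\mid\sigma_A(y)\ge1-x\},\qquad x\in[0,1].\tag{12}$$
The values are closed, and $F(x)+C=F(x)$. By (11) they are nonempty, and $F(x)\subset F(x+h)\subset F(x)+hLB$. So $F$ is Lipschitz.

If $y\in F(x)$ and $0<h\le1$, the vector $z$ in (11) satisfies $y+hz\in F(x-hx)$. As $\lambda$ is arbitrary, $F'_{\xi,L}(x,y;-x)\le0$ for every $\xi\in\Xi$. Thus $x^0=0$ solves (3). But $0\in F(1)$ and $0\notin F(0)+C$, so (c) fails. ■

Fragmentation often reduces to a pointwise condition. Say that $\Xi$ *covers* $C'$ if, for every $\varepsilon>0$, each $\eta\in D$ lies in some $N(\xi,\lambda,\varepsilon)$ with $\xi\in\Xi$. For a continuous sublinear $\xi$, comparison of support functions gives
$$N(\xi,\lambda,\varepsilon)=[0,\lambda]\,\partial\xi(0)+\varepsilon B^*.\tag{13}$$
A family of such functions therefore covers $C'$ exactly when $C'$ lies in the norm closure of $\bigcup_{\xi\in\Xi}\mathbb R_+\partial\xi(0)$.

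**Proposition 3.3.** *If $\Xi$ fragments $C'$, then it covers $C'$. The converse holds when $\Xi$ is countable, and also when $D$ is norm-fragmented. If $Y$ is separable, then $\Xi$ fragments $C'$ if and only if some countable subfamily covers $C'$.*

*Proof.* For the first assertion take $A$ to be a singleton.

Now let $\Xi$ cover $C'$, let $\emptyset\ne A\subset D$ and let $\varepsilon>0$. If $\Xi$ is countable, the weak\* closure of $A$ is covered by the countably many closed sets $N(\xi,n,\varepsilon)$, $n\ge1$. By Baire's theorem one of them contains a nonempty relatively open part of this closure, and that part meets $A$. If $D$ is norm-fragmented, take a nonempty relatively open part of $A$ of diameter at most $\varepsilon$. One of its points lies in some $N(\xi,\lambda,\varepsilon)$, so the whole part lies in $N(\xi,\lambda,2\varepsilon)$.

It remains to prove the necessity in the last assertion. Fix $\varepsilon>0$. Let $O$ be the union of all relatively weak\* open subsets of $D$ that are covered by countably many sets $N(\xi,\lambda,\varepsilon)$. Since $D$ is weak\* compact and metrizable, $O$ is itself so covered. If $D\setminus O$ were nonempty, fragmentation of this set would enlarge $O$. Hence $O=D$. Collect the functions $\xi$ used for $\varepsilon=1,1/2,1/3,\dots$. ■

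*Remark 3.1.* In Theorem 3.1 the bound $L$ cannot in general depend on $\xi$. Let $C=\mathbb R^2_+$ and $\Xi=\{\xi\in\mathbb R^2_+\mid\xi_1\ne\xi_2\}$. This family fragments $C'$ by Proposition 3.3. Let $F(x)=\{y\mid y_1+y_2\ge1-x\}$ on $[0,1]$. For each $\xi\in\Xi$ there is $z$ with $\langle\xi,z\rangle=0$ and $z_1+z_2=1$, so $F'_{\xi,\|z\|}(x,y;-x)\le0$. Yet $0$ is not a set $a$-minimizer.

## 4. Application to $a$-Minimizers

The function $\xi^0=\operatorname{dist}(\cdot,-C)$ satisfies $D\subset N(\xi^0,1,0)$, so $\{\xi^0\}$ always fragments $C'$. Every solution of (2) solves (3) for this family. Theorem 3.1 therefore gives the following.

**Corollary 4.1.** *Let $Y$ be a Banach space and $F\in\mathrm{RC}(K,x^0)$. Suppose that $x^0$ solves (2), or that it solves (3) for a family which fragments $C'$. Then $F\in\mathrm{IAR}^+(K,x^0)$ and $x^0$ is a set $a$-minimizer. For $y^0\in F(x^0)$, the pair $(x^0,y^0)$ is a point $a$-minimizer if and only if $F(x^0)\subset y^0+C$.*

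The choice made in [4] for $a$-minimizers is $\Xi=C'$. For this family the dependence of $L$ on $\xi$ does no harm, and we may use the weaker system
$$\inf_{L>0}F'_{\xi,L}(x,y;x^0-x)\le0,\qquad x\in K,\ y\in F(x),\ \xi\in C'.\tag{14}$$

**Theorem 4.1.** *For a closed convex cone $C$ in a Banach space $Y$, the following are equivalent.*

(a) *$D=C'\cap B^*$ is norm-fragmented.*

(b) *For all $X$, $K$, $x^0$ and all $F\in\mathrm{RC}(K,x^0)$, the point $x^0$ solves (14) if and only if $F\in\mathrm{IAR}^+(K,x^0)$.*

(c) *The family $\Xi=C'$ fragments $C'$.*

*These conditions hold if $Y$ is an Asplund space. When $Y^*=C'-C'$, they hold only if $Y$ is an Asplund space.*

*Proof.* (a)⇒(b). Increase along rays implies (14), as before. Suppose that $F\notin\mathrm{IAR}^+(K,x^0)$. Repeat the proof of Proposition 3.2 up to (10), with $\Omega=Y$ and with $\mathcal S_k$ the family of nonempty subsets of $D$ of diameter at most $2^{-k}$. This family is admissible by Lemma 3.1, applied to the closed balls of radius $2^{-k-2}$ with $\varepsilon=2^{-k-2}$.

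Pick $\eta_k\in S_k$. Then $\sigma_{S_k}\le\eta_k+2^{-k}\|\cdot\|$, so (5) gives $\|\eta_k-\eta_l\|\le2^{1-k}+2^{1-l}$. Hence $\eta_k$ converges in norm to some $\eta\in D$. By (10), for all $k$ and $L$,
$$F'_{\eta,L}(x_t,w;x^0-x_t)\ge a\delta-\big(2^{1-k}+\|\eta_k-\eta\|\big)L.$$
Letting $k\to\infty$ for each fixed $L$, we see that (14) fails.

(b)⇒(c). Condition (3) with $\Xi=C'$ implies (14), so Theorem 3.1 applies.

(c)⇒(a). Let $\emptyset\ne A\cap W\subset N(\xi,\lambda,\varepsilon)$ with $\xi\in C'$. By (13), finitely many closed balls of radius $2\varepsilon$ cover $A\cap W$. Take a minimal such cover and remove from $W$ all its balls but one. Closed balls are weak\* closed, so we obtain a nonempty relatively open part of $A$ of diameter at most $4\varepsilon$.

For the last assertions recall [16, 17] that three properties are equivalent: $Y$ is Asplund, $B^*$ is norm-fragmented, and every separable closed subspace of $Y$ has separable dual. So (a) holds in Asplund spaces.

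Conversely, assume (a) and $Y^*=C'-C'$, and let $Z$ be a separable closed subspace. The proof of (v) in Proposition 3.1 uses only that $M$ is countable and dense in $Z$. With the families $\mathcal S_k$ above, it shows that $D|_Z$ is covered by countably many sets of diameter at most $2^{-k}$, for every $k$. Thus $D|_Z$ is separable, and so is its linear span $Z^*$. ■

*Example 4.1.* Order $C[0,1]$ and $C^1[0,1]$ by their cones of nonnegative functions. Neither space is Asplund.

In $C[0,1]$, every nonempty relatively weak\* open set of Dirac measures has diameter $2$. So (b) fails.

In $C^1[0,1]$, with the norm $\|y\|_\infty+\|y'\|_\infty$, every $\eta\in D$ satisfies $|\langle\eta,y\rangle|\le\langle\eta,1\rangle\|y\|_\infty\le\|y\|_\infty$. Hence $D$ lies in the image of the dual unit ball under the adjoint of the compact embedding $C^1[0,1]\to C[0,1]$. So $D$ is norm compact, and (b) holds.

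For weakly compact values no condition on the space is needed.

**Theorem 4.2.** *Let $Y$ be a locally convex space, $C\subset Y$ a closed convex cone, and let $F:K\rightsquigarrow Y$ have weakly compact values. Suppose that the functions*
$$x\mapsto\min_{y\in F(x)}\ \max_{1\le i\le n}\big(\langle\xi_i,y\rangle-a_i\big)\tag{15}$$
*are radially l.s.c. for all $n\ge1$, $\xi_i\in C'$ and $a_i\in\mathbb R$. Then $F\in\mathrm{IAR}^+(K,x^0)$ if and only if*
$$\inf\{\langle\xi,z\rangle\mid z\in(F+C)'(x,y;x^0-x)\}\le0,\qquad x\in K,\ y\in F(x),\ \xi\in C'.\tag{16}$$

*Proof.* If $F\in\mathrm{IAR}^+(K,x^0)$, the derivative in (16) contains $0$.

Conversely, assume (16), and suppose that $\bar y\in F(x)\setminus(F(x')+C)$ for some $x'\in[x^0,x]$. For each $w\in F(x')$ there is $\xi\in C'$ with $\langle\xi,w\rangle>\langle\xi,\bar y\rangle$. By weak compactness finitely many functionals $\xi_1,\dots,\xi_n$ suffice. So the map $T=(\xi_1,\dots,\xi_n)$ satisfies $T\bar y\notin TF(x')+\mathbb R^n_+$.

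The function (15) is 1-Lipschitz in $a=(a_i)$ for the maximum norm. It is nonpositive exactly when $a\in TF(x)+\mathbb R^n_+$. Hence $TF$ is radially closed with respect to $\mathbb R^n_+$.

Let $\mu\in\mathbb R^n_+$ and $\xi=\sum_i\mu_i\xi_i\in C'$. Since $TC\subset\mathbb R^n_+$, at any point $(\tilde x,y)$ of the graph of $F$ each $z\in(F+C)'(\tilde x,y;x^0-\tilde x)$ satisfies
$$(TF)'_{\mu,L}(\tilde x,Ty;x^0-\tilde x)\le\langle\xi,z\rangle\quad\text{for } L>\|Tz\|.$$
So (16) implies (14) for $TF$. Theorem 4.1 in $\mathbb R^n$ gives $T\bar y\in TF(x')+\mathbb R^n_+$, a contradiction. ■

*Remark 4.1.* Suppose that the values are also convex. By the minimax theorem, (15) is then the supremum of the functions
$$x\mapsto\min\Big\langle\sum_i\mu_i\xi_i,F(x)\Big\rangle-\sum_i\mu_ia_i$$
over $\mu$ in the unit simplex. So the semicontinuity hypothesis reduces to that of Theorem 2.2. Since (2) implies (16), Theorem 4.2 contains [4, Theorem 2.2]. It allows nonconvex values, weakens the VI, and provides a converse.

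## 5. Application to $w$-Minimizers

In [4], a solution of the VI yields a point $w$-minimizer when $F(x^0)$ is a singleton, or under an additional identity for the oriented distance. With (3), any point of the frontier
$$w\text{-Min}_C F(x^0)=\{y\in F(x^0)\mid F(x^0)\cap(y-\operatorname{int}C)=\emptyset\}$$
may be used. The condition on $\Xi$ turns out to be the same as for $a$-minimizers.

**Theorem 5.1.** *Let $Y$ be a Banach space, $C$ a closed convex cone with $\operatorname{int}C\ne\emptyset$, and $\Xi$ a nonempty family of positively homogeneous real functions on $Y$.*

(a) *Suppose that $\Xi$ fragments $C'$, that $F\in\mathrm{RC}(K,x^0)$, and that $y^0\in w\text{-Min}_CF(x^0)$. If (3) holds for all $x\in K$ and $y\in F(x)\cap(y^0-\operatorname{int}C)$, then $(x^0,y^0)$ is a point $w$-minimizer. This is the case, in particular, when $x^0$ solves (3).*

(b) *Suppose that $\Xi$ does not fragment $C'$. Then there is a radially closed Lipschitz svf on $[0,1]$ such that $x^0=0$ solves (3) and $w\text{-Min}_CF(0)\ne\emptyset$, but no pair $(0,y^0)$ is a point $w$-minimizer.*

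*Proof.* (a) Put $\Omega=y^0-\operatorname{int}C$. Proposition 3.2 gives $F(K)\cap\Omega\subset F(x^0)+C$. Since $F(x^0)\cap\Omega=\emptyset$ and $\Omega-C\subset\Omega$, the set $F(x^0)+C$ misses $\Omega$. Hence $F(K)\cap\Omega=\emptyset$.

(b) Take the svf (12), for which $0$ solves (3). As $\sigma_A$ is 1-Lipschitz, $F(0)+B\subset F(1)$. So $F(1)$ meets $y^0-\operatorname{int}C$ for every $y^0\in F(0)$.

By homogeneity there is $y$ with $\sigma_A(y)=1$. For $c\in\operatorname{int}C$ choose $\rho\in(0,1)$ with $c-\rho y\in C$. Then $\sigma_A(y-c)\le\sigma_A((1-\rho)y)<1$. Thus $y\in w\text{-Min}_CF(0)$. ■

## References

1. J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* **303** (1987) 517–527.
2. H. Brézis and F. E. Browder, A general principle on ordered sets in nonlinear functional analysis, *Adv. Math.* **21** (1976) 355–364.
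3. G. P. Crespi, I. Ginchev and M. Rocca, Minty variational inequalities, increase-along-rays property and optimization, *J. Optim. Theory Appl.* **123** (2004) 479–496.
4. G. P. Crespi, I. Ginchev and M. Rocca, Some remarks on set-valued Minty variational inequalities, *Vietnam J. Math.* **35** (2007) 81–106.
5. G. P. Crespi, A. H. Hamel and C. Schrage, A Minty variational principle for set optimization, *J. Math. Anal. Appl.* **423** (2015) 770–796.
6. G. P. Crespi, M. Rocca and C. Schrage, Variational inequalities characterizing weak minimality in set optimization, *J. Optim. Theory Appl.* **166** (2015) 804–824.
7. G. P. Crespi and C. Schrage, Set-optimization meets variational inequalities, arXiv:1303.4212.
8. M. Cúth and M. Fabian, Separable reduction of Fréchet subdifferentiability in Asplund spaces, arXiv:1505.07604.
9. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* **47** (1974) 324–353.
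10. M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.* **30** (1989) 51–56.
11. M. Fabian and N. V. Zhivkov, A characterization of Asplund spaces with the help of local $\varepsilon$-supports of Ekeland and Lebourg, *C. R. Acad. Bulgare Sci.* **38** (1985) 671–674.
12. H. G. Guseinov, A. I. Subbotin and V. N. Ushakov, Derivatives for multivalued mappings with applications to game-theoretical problems of control, *Problems Control Inform. Theory* **14** (1985) 155–167.
13. J. E. Jayne and C. A. Rogers, Borel selectors for upper semi-continuous set-valued maps, *Acta Math.* **155** (1985) 41–79.
14. G. Lancien, Dentability indices and locally uniformly convex renormings, *Rocky Mountain J. Math.* **23** (1993) 635–647.
15. I. Namioka, Neighborhoods of extreme points, *Israel J. Math.* **5** (1967) 145–152.
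16. I. Namioka and R. R. Phelps, Banach spaces which are Asplund spaces, *Duke Math. J.* **42** (1975) 735–750.
17. R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Mathematics, Vol. 1364, Springer, Berlin, 1993.
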